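# Optimal Exposure Schedules for the Correction of Sensor Degradation and the Value of a Third Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a signal can be recovered from identical sensors that lose sensitivity as they are used. The signal is an arbitrary bounded positive sequence of length $n$, the degradation is an unknown monotone function of exposure, and the readings carry additive Gaussian noise. The risk is the worst-case error in a weighted average of the signal relative to its mean, and we minimize it over both the correction method and the exposure schedule. The customary design, with a main sensor and a sparingly used back-up, has minimax risk of order $1/\log n$. The best fixed schedule for two sensors has risk of order $n^{-1/4}$. Giving the back-up a random head start improves this to $n^{-1/3}$, and no randomized or adaptive schedule for two sensors has a better exponent. Three sensors attain $n^{-1/2}$, the rate of a sensor that does not degrade, even if both back-ups are used sparingly. The gap arises because the comparisons between two sensors form a planar graph, whereas those between three can form an expander.

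## 1 Introduction

Radiometers that monitor the Sun from space are damaged by the light they measure, and they cannot be brought back for calibration. Instruments such as VIRGO therefore carry a main sensor, which measures continuously, and an identical back-up, which is opened rarely. Conclusions about long-term solar variability depend on how well the degradation can be inferred by comparing the two.

Kolar, Šikonja and Treven (2020) showed that this needs no parametric model. In continuous time and without noise, their iterative correction recovers the signal whenever the back-up is less exposed than the main sensor. In that setting all such schedules are equally good, and a third sensor is superfluous.

Our goal is to find the best accuracy that any schedule and any correction method can guarantee from $n$ noisy measurement times. We keep their shape assumptions on the degradation and add no smoothness. Theorem 1 gives the following answer.

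| Sensors | Schedules allowed | Order of the minimax risk |
|---|---|---|
| 2 | fixed, with a sparingly used back-up | $1/\log n$ |
| 2 | all fixed schedules | $n^{-1/4}$ |
| 2 | all randomized schedules | $n^{-1/3}$ |
| 2 | all adaptive schedules | $n^{-1/3}$, up to a factor $\sqrt{\log n}$ |
| 3 or more | any of the classes above | $n^{-1/2}$ |

In rate, three degrading sensors are as good as a perfect one, and two never are.

### 1.1 Related Work

Early corrections for VIRGO used parametric degradation curves (Anklin et al., 1998). The data-driven approach of Kolar et al. (2020) was adopted for the VIRGO record by Finsterle et al. (2021). Ball et al. (2016) tested the hypothesis of a common degradation curve on a mission whose back-up took over the main role at the end. These works analyze a given schedule. We know of no earlier lower bound that holds for all schedules.

The precision of estimates from pairwise comparisons is governed by the comparison graph (Shah et al., 2016), and imaging arrays are self-calibrated by designing such comparisons (Arendt et al., 2000). Calendar time and exposure time are also confounded in stepped-wedge trials (Kenny et al., 2022). The difficulty here is that there are only a few sensors and exposure cannot be undone, so each pair of sensors produces an order-preserving set of comparisons.

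Graphs of this kind are studied as queue layouts. Graphs with one queue are planar (Heath and Rosenberg, 1992). Dujmović, Sidiropoulos and Wood (2016) built expanders with two queues from the monotone expanders of Bourgain and Yehudayoff (2013). We borrow the idea, used there, of placing different monotone maps on successive copies of the vertex set. Our use of circle packings follows Spielman and Teng (2007), and Proposition 6 is a Bayesian two-point argument in the spirit of Ziv and Zakai (1969).

Section 2 sets up the model and the correction methods. Section 3 bounds their errors, and Section 4 develops the lower bounds. Section 5 combines these into the main theorems. Two simpler methods are analyzed in the appendix.

### 1.2 Notation

Time runs over $t\in\{0,\dots,n-1\}$. There are $K$ sensors, of which the first three are called $a$, $b$ and $c$. For $x,y\in\mathbb R^n$ we write
$$\langle x,y\rangle=\frac1n\sum_t x_ty_t,\qquad \bar x=\langle 1,x\rangle,\qquad \operatorname{var}(x)=\langle x,x\rangle-\bar x^2 .$$
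The norms $\|\cdot\|_p$ are not normalized, and $\mathrm{TV}$ denotes the total variation of a function or sequence. Constants implicit in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $K$, the noise level $\sigma$ and the ratio $q$ defined below. Throughout, $n$ is sufficiently large.

## 2 Degradation Modeling and Correction

A *schedule* $S=(S_t)$ specifies the nonempty set of sensors that are open at each time. The exposure of sensor $i$ is $e_i(t)=\#\{u<t:i\in S_u\}$. The readings are
$$Y_{i,t}=s_t\,d(e_i(t))+\sigma\varepsilon_{i,t},\qquad i\in S_t, \tag{1}$$
where the $\varepsilon_{i,t}$ are independent standard Gaussians and $\sigma>0$ is known. The signal $s\in[1,2]^n$ is arbitrary. The degradation function $d:[0,\infty)\to[1/2,1]$ is continuous and nonincreasing, with $d(0)=1$. When we specify $d$ at integers, it is understood to be interpolated.

### 2.1 Designs and Risk

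A *design* is a rule for choosing $S$. We distinguish four classes.

- In a *fixed* design, $S$ is deterministic.
- For an integer $q\ge2$, a fixed design is *$q$-sparing* if $a$ is always open and $e_i(t)\le t/q$ for all $i\neq a$ and $t\le n$.
- In a *randomized* design, $S$ is drawn independently of the noise.
- In an *adaptive* design, the law of $S_t$ may depend on earlier choices and readings.

The overall scale of $s$ cannot be estimated consistently. The pair $s\equiv1$, $d\equiv1$ and the pair $s\equiv2$, $d=1/2$ on $[1,\infty)$ differ only in the first reading of each sensor. We therefore estimate the relative signal $s^*=s/\bar s$. The risk of a design $\Pi$ is
$$R_n(\Pi)=\inf_{\hat s}\ \sup_{s,d}\ \sup_{\psi}\ \mathbb E\,\bigl|\langle\psi(S),\hat s-s^*\rangle\bigr|. \tag{2}$$
Here $\hat s$ is a function of the schedule and the readings, and $\psi$ ranges over maps from schedules to $[-1,1]^n$.

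Thus a single corrected record must serve for every weighted average, such as a trend, a difference between two epochs, or a correlation with a proxy. The user may look at the schedule before choosing the weights, so the guarantee concerns the schedule actually used. For fixed designs this makes no difference. Theorem 2 treats weights chosen in advance.

### 2.2 Block Comparisons

Our schedules are constant on $N=n/k$ consecutive time *blocks* of length $k$. During a block, an open sensor runs through one exposure *cell* $\{jk,\dots,jk+k-1\}$, called cell $j$. Put
$$g_j=\log d(jk),\qquad \omega_j=g_j-g_{j+1},$$
with $\omega_j=0$ for $j<0$. Then $\omega_j\ge0$ and $\sum_j\omega_j\le\log2$.

Fix a smooth compactly supported function $\lambda$ that equals $\log$ on $[1/2,2]$. If $\bar Y$ is the mean reading of a sensor over a block, let
$$Z=\lambda(\bar Y)-\frac{\sigma^2}{2k}\lambda''(\bar Y).$$
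We have $\bar Y\sim\mathcal N(\mu,\sigma^2/k)$ with $\mu\in[1/2,2]$. Taylor's formula gives $\mathbb EZ=\log\mu+O(k^{-2})$ and $\operatorname{Var}Z\lesssim1/k$. If the sensor is in cell $j$, then $\log\mu$ is the logarithm of the block mean of $s$ plus a number in $[g_{j+1},g_j]$.

Suppose two sensors run through cells $i$ and $j$ in the same block. The difference of their values of $Z$ is a *comparison*
$$D=g_i-g_j+\rho+\xi,\qquad |\rho|\lesssim\omega_i+\omega_j+k^{-2}, \tag{3}$$
where, given the schedule, $\rho$ is nonrandom and $\xi$ is centered. Different blocks are independent. Hence any list of comparisons with boundedly many entries per block satisfies
$$\mathbb E\Bigl(\sum_l x_l\xi_l\Bigr)^2\lesssim\|x\|_2^2/k\qquad\text{for all real vectors } x. \tag{4}$$

### 2.3 Degradation Correction

Each method groups exposures into *bins* $[jm,(j+1)m)$, where $m\asymp\sqrt n$ is a multiple of $k$. It produces estimates $\hat G_j$ of $G_j=\log d(jm)$, up to a common constant, and then applies Algorithm 1. There $\chi$ is a fixed smooth compactly supported function with $\chi(x)=\mathrm e^{-x}$ on $[-1,1]$.

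> **Algorithm 1: CORRECTION**
> 1. For each $t$, let $Y_t$ and $e_t$ be the reading and the exposure of the first open sensor.
> 2. Set $\tilde s_t=Y_t\,\chi(\hat G_{\lfloor e_t/m\rfloor})$.
> 3. Return $\hat s=\tilde s/\max(\langle1,\tilde s\rangle,1/2)$.

For the upper bounds we may assume that $m$, or where needed $qm$, divides $n$. Otherwise, open only $a$ at the last $O(m)$ times and set $\hat s_t=1$ there. This changes the error in (2) by $O(n^{-1/2})$.

**Method HEADSTART (two sensors).** Let $k=m=\lceil\sqrt n\rceil$, and draw an integer $Q$ uniformly from $[0,N/3)$. Open only $b$ during the first $Q$ blocks. From then on keep $a$ open, and open $b$ in blocks $Q,Q+2,Q+4,\dots$

The cells in use are $0\le j<N-Q$. Let $D_j$ be the comparison of cell $2\lfloor j/2\rfloor$ of $a$ with cell $p(j)=Q+\lfloor j/2\rfloor$ of $b$. Follow the orbit $j,p(j),p^2(j),\dots$ until it first comes within $H=\lceil N^{1/3}\rceil$ of $2Q$. Let $\hat G_j$ be the sum of $D_i$ over the orbit points $i$ that precede this stopping point.

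This is the logarithm of the telescoping product in the CORRECTONE method of Kolar et al. (2020). The change is that the orbits approach a random exposure instead of exposure zero.

**Method EXPANDER (three sensors).** We use the following result.

> **Monotone expanders** (Bourgain and Yehudayoff, 2013). There are absolute constants $\Delta$ and $c_0>0$ such that every sufficiently long interval $I$ of integers has strictly increasing partial maps $\phi_1,\dots,\phi_\Delta$ from $I$ to $I$ with $|\bigcup_l\phi_l(A)|\ge(1+c_0)|A|$ for all $A\subset I$ with $|A|\le|I|/2$.

Let $k=\lceil n^{1/3}\rceil$ and $m=k\lceil n^{1/6}\rceil$. Put $V=\lfloor Nq^{-2\Delta-2}\rfloor$ and $I_r=[q^rV,q^{r+1}V)\cap\mathbb Z$, and take the maps $\phi_l$ on $I_0$.

For each $l$ there are strictly increasing maps $\alpha,\alpha':I_0\to I_1$ with $\alpha(u)=\alpha'(\phi_l(u))$ wherever $\phi_l(u)$ is defined. To obtain them, take two copies of $I_0$, identify $u$ in the first with $\phi_l(u)$ in the second, and merge the two orders. The merged set has at most $2|I_0|\le|I_1|$ elements. List all these maps as $\alpha_0,\dots,\alpha_{2\Delta-1}$, and define
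$$\tau(j)=qj+q-1\quad(0\le j<V),$$
$$\tau(q^ru+i)=q^{r+1}\alpha_r(u)+i\quad(u\in I_0,\ 0\le i<q^r,\ 0\le r<2\Delta).$$
The map $\tau$ is strictly increasing and sends $I_r$ into $I_{r+2}$. In particular, $qj+q-1\le\tau(j)<N$.

Keep $a$ open at all times, open $b$ in the blocks $qj+q-1$, and open $c$ in the blocks $\tau(j)$. Neither back-up runs through cell $j$ before block $qj+q-1$, so the design is $q$-sparing.

Let $\Gamma$ be the multigraph on the cells $0,\dots,N-1$ with edges $\{j,qj+q-1\}$, $\{j,\tau(j)\}$ and $\{j,j+1\}$. Its degrees are at most 6. Edges of the first two kinds carry the comparisons of $a$ with $b$ and with $c$. On edges of the third kind put $D=0$, which satisfies (3) with $\xi=0$.

Let $\nabla$ be the signed incidence matrix of $\Gamma$, and let $\mathcal L=\nabla^{\mathsf T}\nabla$. Compute the least-squares solution $\hat g=\mathcal L^+\nabla^{\mathsf T}D$, and let $\hat G_j$ be its average over the cells in bin $j$.

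## 3 Convergence Theorems

We first transfer errors in $\hat G$ to errors in the signal, and then treat the two methods.

**Proposition 1 (CORRECTION).** *Fix a schedule. Suppose that $\hat G_j=G_j-\gamma+\beta_j+\zeta_j$ for every bin in use, where $\gamma\in[-\log2,0]$ and the $\beta_j$ are nonrandom. Then for every $\psi\in[-1,1]^n$,*
$$\mathbb E|\langle\psi,\hat s-s^*\rangle|\lesssim\mathcal B:=n^{-1/2}+\frac mn\sum_j\bigl(|\beta_j|+\mathbb E\zeta_j^2\bigr)+\frac mn\sup_{\|x\|_\infty\le1}\mathbb E\Bigl|\sum_jx_j\zeta_j\Bigr| .$$

*Proof.* Put $y_j=\mathrm e^{\gamma-G_j}$ and $\delta_j=\chi(\hat G_j)-y_j$. Since $\chi$, $\chi'$ and $\chi''$ are bounded,
$$\delta_j=-y_j\zeta_j+O(|\beta_j|+\zeta_j^2),\qquad\delta_j^2\lesssim|\beta_j|+\zeta_j^2. \tag{5}$$
Let $T_j$ be the set of times at which $e_t$ lies in bin $j$, so that $|T_j|\le Km$. Write $\sigma\varepsilon_t$ for the noise in $Y_t$. For $t\in T_j$,
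$$\tilde s_t-\mathrm e^\gamma s_t=s_t\bigl(d(e_t)y_j-\mathrm e^\gamma\bigr)+\sigma\varepsilon_ty_j+s_td(e_t)\delta_j+\sigma\varepsilon_t\delta_j .$$
Pair each of the four terms with $\psi$ and take the expected absolute value.

The first term is $O(G_j-G_{j+1})$ and contributes $O(m/n)$. The second contributes $O(n^{-1/2})$. The third gives $\frac mn\sum_jx_j\delta_j$ with bounded nonrandom $x_j$, and contributes $O(\mathcal B)$ by (5). For the fourth, put $\eta_j=\sigma\sum_{t\in T_j}\psi_t\varepsilon_t$. Then
$$\frac1n\sum_j\mathbb E|\eta_j\delta_j|\le\frac1n\sum_j\Bigl(\frac{\mathbb E\eta_j^2}m+m\,\mathbb E\delta_j^2\Bigr)\lesssim\mathcal B .$$
Thus $\mathbb E|\langle\psi,\tilde s-\mathrm e^\gamma s\rangle|\lesssim\mathcal B$ for every $\psi$.

Let $A=\mathrm e^\gamma\bar s\ge1/2$, and let $\hat A\ge1/2$ be the denominator in Algorithm 1. Taking $\psi=1$ gives $\mathbb E|\hat A-A|\lesssim\mathcal B$. The claim follows from $|\langle\psi,s^*\rangle|\le1$ and
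$$\hat A\,\langle\psi,\hat s-s^*\rangle=\langle\psi,\tilde s-\mathrm e^\gamma s\rangle+(A-\hat A)\langle\psi,s^*\rangle.\qquad\square$$

**Proposition 2 (HEADSTART).** *The design HEADSTART has $R_n\lesssim n^{-1/3}$.*

*Proof.* Condition on $Q$. In the coordinate $i=j-2Q$, the map $p$ is $i\mapsto\lfloor i/2\rfloor$. Every orbit therefore stays among the cells in use and stops after $O(\log n)$ steps. By (3), $D_j=g_j-g_{p(j)}+\rho_j+\xi_j$ with
$$|\rho_{2Q+i}|\lesssim r_i:=\omega_{2Q+2\lfloor i/2\rfloor}+\omega_{2Q+\lfloor i/2\rfloor}+k^{-2}.$$
Each comparison occurs at most twice in the list $(D_j)$, so (4) applies.

Take $\gamma=g_{2Q}$, and let $\zeta_j$ be the sum of the noise terms along the orbit of $j$. By telescoping, $\beta_j$ is the sum of the terms $\rho$ along the orbit plus $g_{2Q}-g_{j_*}$, where $j_*$ is the stopping point.

Let $|i|>H$. The coordinates that reach $i$ in exactly $l$ steps are the $2^l$ integers in $[2^li,2^l(i+1))$. They have absolute value at least $2^l|i|/2$, so they can be in use only if $2^l\le2N/|i|$. Hence at most $4N/|i|$ orbits pass through $i$. Since $m/n=1/N$, we obtain
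$$\frac mn\sum_j|\beta_j|\lesssim\sum_{|i|\le H}\omega_{2Q+i}+\sum_{H<|i|\le N}\frac{r_i}{|i|}. \tag{6}$$
The same count and (4) show that, for $\|x\|_\infty\le1$,
$$\mathbb E\Bigl(\frac mn\sum_jx_j\zeta_j\Bigr)^2\lesssim\frac1k\sum_{|i|>H}\frac1{i^2}\lesssim\frac1{kH}\lesssim n^{-2/3}.$$
Also $\mathbb E\zeta_j^2\lesssim(\log n)/k$.

By Proposition 1, the conditional error is at most a constant times the sum of $n^{-1/3}$ and the right side of (6), uniformly in $\psi$. Now average over $Q$. For each fixed $i$ we have $\mathbb E\,\omega_{2Q+i}\le3/N$. So the right side of (6) has mean $O((H+\log n)/N)=O(n^{-1/3})$. $\square$

**Proposition 3 (Spectral gap of $\Gamma$).** *Every $z\in\mathbb R^N$ satisfies $\min_{y\in\mathbb R}\|z-y\|_2\lesssim\|\nabla z\|_2$.*

*Proof.* Write $\mathcal E=\|\nabla z\|_2$, and in this proof let $p(j)=\lfloor j/q\rfloor$. The cell $j$ is joined to $p(j)$ by the path $j,j+1,\dots,qp(j)+q-1,p(j)$. These paths have length at most $q$ and use each edge at most $q$ times, so $\|z-z\circ p\|_2\lesssim\mathcal E$. Since $p$ is at most $q$-to-one,
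$$\|z-z\circ p^r\|_2\lesssim\mathcal E\qquad(r\le2\Delta+2). \tag{7}$$

For $u\in I_0$, the cells $q^ru$ and $q^{r+1}\alpha_r(u)$ are adjacent. Their images under $p^r$ and $p^{r+1}$ are $u$ and $\alpha_r(u)$, respectively. By (7), $\sum_u(z_u-z_{\alpha_r(u)})^2\lesssim\mathcal E^2$ for each $r$. The choice of the $\alpha_r$ then gives
$$\sum_l\sum_u(z_u-z_{\phi_l(u)})^2\lesssim\mathcal E^2.$$

Consider the simple graph on $I_0$ with edges $\{u,\phi_l(u)\}$. It has degrees at most $2\Delta$, and at least $c_0|A|$ edges leave any set $A$ containing at most half of its vertices. By Cheeger's inequality (Mohar, 1989), its Laplacian has spectral gap at least $c_0^2/(4\Delta)$. After subtracting a constant from $z$, we therefore have $\|z\|_{\ell^2(I_0)}\lesssim\mathcal E$.

Each $j\in[V,N)$ has $p^r(j)\in I_0$ for some $r\le2\Delta+2$. Hence (7) gives $\|z\|_{\ell^2[V,N)}\lesssim\mathcal E$. Finally,
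$$\sqrt q\,\|z\|_{\ell^2[0,V)}=\|z\circ p\|_{\ell^2[0,qV)}\le\|z\|_{\ell^2[0,V)}+O(\mathcal E),$$
which bounds the remaining coordinates because $q>1$. $\square$

**Proposition 4 (EXPANDER).** *The design EXPANDER has $R_n\lesssim n^{-1/2}$.*

*Proof.* By (3), $D=\nabla g+\rho+\xi$ with $\|\rho\|_1\lesssim1+Nk^{-2}\lesssim1$. Let $\gamma$ be the mean of $g_0,\dots,g_{N-1}$. Then
$$\hat g=g-\gamma+\mathcal L^+\nabla^{\mathsf T}\rho+\mathcal L^+\nabla^{\mathsf T}\xi .$$
Let $\zeta_j$ be the average of the last term over bin $j$.

The matrix $P=I-\mathcal L/12$ is symmetric, stochastic and positive semidefinite. Let $P_\infty$ be the projection onto constants. By Proposition 3, there is $c_1\gtrsim1$ with
$$\|P^r-P_\infty\|_{1\to1}\le\min\bigl(2,\sqrt N(1-c_1)^r\bigr).$$
Since $\mathcal L^+=\frac1{12}\sum_{r\ge0}(P^r-P_\infty)$, we get $\|\mathcal L^+\|_{1\to1}\lesssim\log N$. As $N\asymp n^{2/3}$,
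$$\frac mn\sum_j|\beta_j|\lesssim\frac mn\sum_j(G_j-G_{j+1})+\frac{\log N}N\lesssim n^{-1/2}.$$

Proposition 3 also gives $\|\nabla\mathcal L^+z\|_2^2=z^{\mathsf T}\mathcal L^+z\lesssim\|z\|_2^2$. Apply this to the vector $z$ that equals $x_jk/m$ on the cells of bin $j$. By (4),
$$\mathbb E\Bigl(\sum_jx_j\zeta_j\Bigr)^2\lesssim\|x\|_2^2/m .$$
There are $n/m$ bins, so both terms of $\mathcal B$ that involve $\zeta$ are $O(n^{-1/2})$. Proposition 1 completes the proof. $\square$

## 4 Lower Bounds

We look for changes of the degradation that a change of the signal almost cancels. A *test pair* $(v,w)$ consists of a function $v:\{0,\dots,n-1\}\to[0,1]$ of exposure and a function $w\in[0,1]^n$ of time with $\operatorname{var}(w)\ge2^{-8}$. Its *misfit* under $S$ is
$$\mathcal M_S(v,w)=\sum_t\sum_{i\in S_t}\bigl(v(e_i(t))-w_t\bigr)^2 .$$
The pair has *resolution* $k$ if $v$ is constant on cells and $w$ is constant on blocks of length $k$. We then write $v_j$ and $w_B$ for these values. In this section $N=\lceil n/k\rceil$, and the last block may be shorter.

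### 4.1 From Test Pairs to Risk

Say that $\psi\in[-1,1]^n$ *tracks* $w$ if $\langle1,|\psi-w|\rangle\le2^{-11}$. In particular, $w$ tracks itself.

Suppose $\psi$ tracks $w$, and let $s^u\propto s\,\mathrm e^{uw}$ be a path of signals in $[1,2]^n$. The derivative of $\langle\psi,(s^u)^*\rangle$ is the covariance of $\psi$ and $w$ under the weights $(s^u)^*_t/n$, which lie in $[\frac1{2n},\frac2n]$. Hence
$$\frac{\mathrm d}{\mathrm du}\langle\psi,(s^u)^*\rangle\ge\tfrac12\operatorname{var}(w)-2\langle1,|\psi-w|\rangle\ge2^{-10}. \tag{8}$$

**Proposition 5 (One pair for the whole design).** *Let $T\ge1$. Suppose a test pair satisfies $\mathrm{TV}(v)\le T$ and $\mathcal M_S(v,w)\le T^2$ for every schedule that the adaptive design $\Pi$ can produce. Then $R_n(\Pi)\gtrsim1/T$.*

*Proof.* Write $v-v(0)=v^+-v^-$, where $v^\pm$ are nondecreasing, vanish at 0 and are at most $T$. For $\eta\le1/(4T)$, the parameters
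$$(s,d)=\bigl(\tfrac32,\ \mathrm e^{-\eta v^-}\bigr)\qquad\text{and}\qquad(s,d)=\bigl(\tfrac32\mathrm e^{\eta(w-v(0))},\ \mathrm e^{-\eta v^+}\bigr)$$
are admissible. The two means of a reading at time $t$ and exposure $e$ have ratio $\mathrm e^{\eta(w_t-v(e))}$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the data is $O(\eta^2T^2)$. Take $\eta$ to be a small multiple of $1/T$. By Pinsker's inequality the two laws are then within $1/2$ in total variation distance. By (8), the two values of $\langle w,s^*\rangle$ differ by at least $2^{-10}\eta$. So every estimator has mean error $\gtrsim\eta$ under one of the two laws. $\square$

For a random schedule the test pair must depend on $S$, while $s$ and $d$ may not. The next proposition handles this with a single prior that accommodates all the perturbations.

**Proposition 6 (One pair for each schedule).** *Fix $k$ and $T$. Suppose that each schedule $S$ is assigned a test pair of resolution $k$ with*
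$$\mathcal M_S(v,w)+N^2\Bigl(1+\sum_j(v_j-v_{j-1})^2\Bigr)\le T^2,$$
*and weights $\psi(S)$ that track $w$. Then for every randomized design and every estimator,*
$$\sup_{s,d}\mathbb E|\langle\psi(S),\hat s-s^*\rangle|\gtrsim1/T .$$
*For adaptive designs the same holds with $1/(T\sqrt{\log n})$ on the right.*

*Proof.* Let $\theta=(\theta_1,\dots,\theta_{N-1},\theta'_0,\dots,\theta'_{N-1})$ have independent coordinates with density proportional to $x^\kappa(1-x)^\kappa$ on $(0,1)$, where $\kappa\ge2$ is an integer. Define admissible parameters by
$$\log d=-\frac1{2N}\sum_{i=1}^j\theta_i\ \text{ on cell }j,\qquad\log s=\frac{\theta'_B}2\ \text{ on block }B .$$
For $0<\eta\le1$, define the direction $h=h(S)$ by
$$h_j=2N\eta(v_j-v_{j-1}),\qquad h'_B=2\eta(w_B-v_0).$$
Then $\|h\|_2^2\le4\eta^2T^2$. Replacing $\theta$ by $\theta\pm h$ changes the mean $\mu$ of a reading to $\mu_\pm=\mu\mathrm e^{\pm\delta}$, where $\delta=\eta(w_t-v(e))$. Summed over all readings, $\sum\delta^2\le\eta^2T^2$.

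Let $\mathcal D$ denote the schedule and the readings. The joint density $\pi(\theta,\mathcal D)$ is the product of the prior, the Gaussian likelihood, and design probabilities that do not involve $\theta$. Put $\Lambda_\pm=\pi(\theta\pm h,\mathcal D)/\pi(\theta,\mathcal D)$ and
$$U=\kappa\sum_l h_l^2\bigl(\theta_l^{-2}+(1-\theta_l)^{-2}\bigr)+\sum_{\text{readings}}(1+|\varepsilon|)\,\delta^2,$$
where $l$ runs over all $2N-1$ coordinates.

On the event $U\le1/2$, both points $\theta\pm h$ lie in the open unit cube, and
$$\begin{aligned}\log(\Lambda_+\Lambda_-)={}&\kappa\sum_l\Bigl[\log\Bigl(1-\frac{h_l^2}{\theta_l^2}\Bigr)+\log\Bigl(1-\frac{h_l^2}{(1-\theta_l)^2}\Bigr)\Bigr]\\&+\sum_{\text{readings}}\Bigl[\frac{\varepsilon(\mu_++\mu_--2\mu)}\sigma-\frac{(\mu_+-\mu)^2+(\mu_--\mu)^2}{2\sigma^2}\Bigr].\end{aligned}$$
This is at least $-O(U)$, because $\mu_\pm-\mu=O(|\delta|)$ and $\mu_++\mu_--2\mu=O(\delta^2)$. Thus $\max(\Lambda_+,\Lambda_-)\gtrsim1$ on this event.

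Let $\ell(\theta)=|\langle\psi(S),\hat s-s_\theta^*\rangle|$ on the cube, and let $\ell=0$ outside it. On the same event, (8) gives $\ell(\theta)+\ell(\theta\pm h)\gtrsim\eta$ for both signs. Consequently,
$$\eta\,\mathbf 1\{U\le1/2\}\lesssim\ell(\theta)+\Lambda_+\ell(\theta+h)+\Lambda_-\ell(\theta-h).$$
For fixed $\mathcal D$ the direction $h$ is constant. Translating $\theta$ therefore shows that $\mathbb E[\Lambda_\pm\ell(\theta\pm h)]\le\mathbb E\ell(\theta)$. The Bayes risk thus satisfies
$$\mathbb E\ell(\theta)\gtrsim\eta\,\mathbb P(U\le1/2).$$

For a randomized design take $\kappa=2$. Then $S$ is independent of $(\theta,\varepsilon)$ and $\mathbb E\theta_l^{-2}$ is finite, so $\mathbb EU\lesssim\eta^2T^2$. Take $\eta$ to be a small multiple of $1/T$ and apply Markov's inequality.

For an adaptive design take $\kappa=\lceil8\log n\rceil$. Each $\theta_l$ is distributed as the median of $2\kappa+1$ uniform variables. By Hoeffding's inequality it lies outside $[1/4,3/4]$ with probability at most $2n^{-2}$. So with probability tending to one, all coordinates lie in this interval and all $|\varepsilon_{i,t}|\le\log n$. On that event $U\lesssim\eta^2T^2\log n$, whatever the schedule. Take $\eta$ to be a small multiple of $1/(T\sqrt{\log n})$. $\square$

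### 4.2 Test Pairs for Two Sensors

Let $K=2$. Replacing $(e_a,e_b)$ by $(\max(e_a,e_b),\min(e_a,e_b))$ gives a schedule that reads the same exposures at the same times. Misfits are unchanged, so we assume $e_b\le e_a$.

The first construction solves Abel's functional equation. This gives a coordinate in which one sensor is always exactly one unit ahead of the other.

**Proposition 7 (Slow trend or periodic component).** *Let $k,L\ge1$ be integers with $kL/n$ sufficiently small. Every two-sensor schedule has a test pair of resolution $k$ with*
$$\mathrm{TV}(v)+\mathrm{TV}(w)\lesssim L,\qquad\mathcal M_S(v,w)\lesssim n/L^2+kL .$$
*If the schedule is $q$-sparing and $L\ge\log_2n+3$, the term $n/L^2$ can be omitted.*

*Proof.* Interpolate the exposures linearly on $[0,n]$, and put
$$X_b(t)=e_b(t)+t/n,\qquad X_a(t)=e_a(t)+t/n+1.$$
Extend $\phi=X_a\circ X_b^{-1}$ to $[0,\infty)$ with slope one. It is continuous and strictly increasing, with $\phi(0)=1$ and $\phi(x)\ge x+1$.

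Define an increasing homeomorphism $\Theta$ of $[0,\infty)$ by $\Theta(x)=x$ on $[0,1]$ and $\Theta\circ\phi=\Theta+1$. The numbers $z_t=\Theta(X_b(t))$ increase strictly, and $\Theta(X_a(t))=z_t+1$.

We construct $F:\mathbb R\to[0,1]$ such that

- $\mathrm{TV}(F)\lesssim L$;
- $|F(z+1)-F(z)|\le1/L$ for all $z$;
- the sequence $u_t=F(z_t)$ takes each of the values 0 and 1 at least $n/5$ times.

Let $z_-=z_{\lfloor n/4\rfloor}$ and $z_+=z_{\lfloor3n/4\rfloor}$. If $z_+-z_-\ge L$, let $F$ rise linearly from 0 to 1 on $[z_-,z_+]$ and be constant on either side.

Otherwise, at least $n/2$ of the $z_t$ lie in $[z_-,z_+]$, and at most $L$ of these share a fractional part. So there is $r\in[0,1)$ such that at least $n/5$ of them have fractional part at most $r$, and at least $n/5$ have fractional part greater than $r$. Let $F_0$ be the trapezoid that equals 1 on $[z_--L,z_++L]$ and vanishes outside $[z_--2L,z_++2L]$. Take
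$$F(z)=F_0(z)\,\mathbf 1\{z-\lfloor z\rfloor\le r\}.$$

Now put $f=F\circ\Theta$, $v(e)=f(k\lfloor e/k\rfloor)$ and $w_t=u_{k\lfloor t/k\rfloor}$. Both $v$ and $w$ have total variation at most $\mathrm{TV}(F)$, and $\sum_t|w_t-u_t|\lesssim kL$. Since $\operatorname{var}(u)\ge1/25$ and $kL/n$ is small, $(v,w)$ is a test pair.

A reading of sensor $i$ at time $t$ and exposure $e$ has $X_i(t)\in[e,e+2]$. So $|v(e)-f(X_i(t))|$ is at most the variation of $f$ on $[\max(e-k,0),e+2]$. Each exposure is read at most twice, so these differences sum to $O(kL)$. Moreover, $f(X_b(t))=u_t$ and $|f(X_a(t))-u_t|\le1/L$. All the differences are at most one, and the misfit bound follows.

For a $q$-sparing schedule, $X_a\ge2X_b$. Thus $\phi(x)\ge2x$ on the range of $X_b$, which gives $z_t<\log_2n+2$. If $L\ge\log_2n+3$, the second case occurs and $F_0=1$ at all points $z_t$ and $z_t+1$. Then $f(X_a(t))=u_t$ exactly. $\square$

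The second construction uses planarity through the circle packing theorem (Koebe, 1936). It states that the vertices of a finite simple planar graph can be represented by closed discs with disjoint interiors, so that the discs of adjacent vertices touch.

**Proposition 8 (Planar obstruction).** *If $k<2^{-10}n$, every two-sensor schedule has a test pair of resolution $k$ with*
$$\mathcal M_S(v,w)\lesssim k,\qquad\sum_j(v_j-v_{j-1})^2\lesssim1 .$$

*Proof.* For $i\in\{a,b\}$, let $j_i(B)$ be the cell of sensor $i$ at the start of block $B$, and let $n_i(B)$ be its number of readings in $B$. These readings lie in cells $j_i(B)$ and $j_i(B)+1$. Hence
$$\sum_{B:\,j_i(B)=j}n_i(B)\le2k\qquad\text{for every }j. \tag{9}$$

Form a simple graph on $\{0,\dots,N\}$ from the edges $\{j,j+1\}$ and the pairs $\{j_b(B),j_a(B)\}$, omitting loops and repetitions. We claim that it is planar. Place vertex $j$ at radius $j+1$ on a ray, and draw the edges $\{j,j+1\}$ along the ray. Draw any other edge $\{j,j'\}$ with $j<j'$ as the spiral that has radius $1+(1-x)j+xj'$ at angle $2\pi x$, for $0\le x\le1$. Both $j_b(B)$ and $j_a(B)$ are nondecreasing in $B$, so distinct spirals have different radii at every $x\in(0,1)$. This proves the claim.

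Take a circle packing of this graph, with centers $z_j$ and radii $r_j$. In each block choose a sensor with the larger number of readings, and let $j(B)$ be its starting cell. This sensor makes at least $|B|/2$ readings in $B$. By (9), the probability measure
$$\nu=\sum_B\frac{|B|}n\,\delta_{z_{j(B)}}$$
has atoms of mass at most $8k/n<2^{-7}$.

The largest mass of a closed disc of radius $R$ is less than $2^{-7}$ for small $R$ and equals one for large $R$. Choose $R$ such that it is at least $2^{-7}$ at radius $R$ and less than $2^{-7}$ at radius $R/2$. A disc of radius $2R$ can be covered by 64 discs of radius $R/2$. After translating and rescaling the plane, we therefore have
$$\nu\{|z|\le1\}\ge2^{-7},\qquad\nu\{|z|\ge2\}\ge1/2 .$$
Put $f(z)=\min(1,\max(2-|z|,0))$, $v_j=f(z_j)$ and $w_B=v_{j(B)}$. Then $w=1$ on at least a fraction $2^{-7}$ of the times, and $w=0$ on at least half of them. So $\operatorname{var}(w)\ge2^{-8}$.

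Let $o_j$ be the oscillation of $f$ on disc $j$. Then $o_j\le2\min(r_j,1/2)$. If $o_j>0$, disc $j$ meets $\{|z|<2\}$, and so it contains a disc of radius $\min(r_j,1/2)$ inside $\{|z|<3\}$. Comparing areas gives $\sum_jo_j^2\le36$.

Adjacent discs touch, so $|v_j-v_{j'}|\le o_j+o_{j'}$ on every edge. This proves $\sum_j(v_j-v_{j-1})^2\lesssim1$.

In block $B$, a reading of the chosen sensor lies in a cell at most one edge from $j(B)$. A reading of the other sensor is joined to $j(B)$ by at most two edges, through that sensor's starting cell. There are $\min(n_a(B),n_b(B))$ readings of the latter kind. The misfit within $B$ is therefore at most a constant times
$$\sum_{i\in\{a,b\}}n_i(B)\bigl(o_{j_i(B)}^2+o_{j_i(B)+1}^2\bigr).$$
Summing over $B$ and using (9) gives $\mathcal M_S(v,w)\lesssim k$. $\square$

## 5 Results

**Theorem 1.** *Fix $\sigma>0$ and integers $K,q\ge2$. In model (1), the infimum of $R_n(\Pi)$ over each class of designs is as follows.*

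1. *For $K=2$ and $q$-sparing designs, it is of order $1/\log n$.*
2. *For $K=2$ and fixed designs, it is of order $n^{-1/4}$.*
3. *For $K=2$ and randomized designs, it is of order $n^{-1/3}$.*
4. *For $K=2$ and adaptive designs, it lies between constant multiples of $n^{-1/3}(\log n)^{-1/2}$ and $n^{-1/3}$.*
5. *For $K\ge3$ and each of the four classes, it is of order $n^{-1/2}$. The lower bound holds even if $d\equiv1$ is known.*

*Proof.* The upper bounds in parts 1 and 2 are Propositions 9 and 10 in the appendix. Those in parts 3 and 4 are Proposition 2, and that in part 5 is Proposition 4.

For the lower bounds in parts 1 and 2, apply Propositions 7 and 5 with $k=1$ and $T\asymp L$. Take $L=\lceil\log_2n\rceil+3$ for part 1 and $L=\lceil n^{1/4}\rceil$ for part 2.

For parts 3 and 4, apply Propositions 8 and 6 with $k=\lceil n^{2/3}\rceil$ and $\psi=w$. Here $T^2\asymp k+N^2\asymp n^{2/3}$.

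For part 5, apply Proposition 5 with $v=0$, with $w$ the indicator of $\{t<n/2\}$, and with $T=\sqrt{Kn}$. Both parameter pairs in its proof then have $d\equiv1$. $\square$

The lower bounds in parts 3 and 4 use weights that depend on the schedule. A polynomial gap between two and three sensors remains without this freedom.

**Theorem 2.** *For every adaptive two-sensor design and every estimator, there are admissible $s,d$ and a nonrandom $\psi\in\{-1,1\}^n$ with*
$$\mathbb E|\langle\psi,\hat s-s^*\rangle|\gtrsim n^{-4/9}(\log n)^{-1/2}.$$

*Proof.* Apply Proposition 7 with $k=\lceil n^{2/3}\rceil$ and $L=\lceil n^{1/9}\rceil$. Since $\sum_j(v_j-v_{j-1})^2\le\mathrm{TV}(v)$, the resulting pairs satisfy the hypothesis of Proposition 6 with $T\asymp n^{7/18}$.

Divide time into $M$ intervals $J_1,\dots,J_M$ of length at most $2n/M$, where $M$ is a large constant multiple of $L$. On each interval, let $\psi(S)$ equal the first value of $w$ there. Then $\langle1,|\psi(S)-w|\rangle\le2\,\mathrm{TV}(w)/M$, so $\psi(S)$ tracks $w$.

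Put $x_l=\langle\mathbf 1_{J_l},\hat s-s^*\rangle$. Proposition 6 gives $s,d$ with
$$\mathbb E\sum_l|x_l|\gtrsim n^{-7/18}(\log n)^{-1/2}.$$
By Khintchine's inequality, the average of $|\sum_l\pm x_l|$ over all sign patterns is $\gtrsim\|x\|_2\ge M^{-1/2}\sum_l|x_l|$. Since $M^{1/2}\asymp n^{1/18}$, some sign pattern gives the claim. $\square$

**Remark (Necessity of expansion).** By Proposition 5, any fixed design with risk $O(n^{-1/2})$ has misfit $\gtrsim n$ for every test pair with $\mathrm{TV}(v)$ below a small multiple of $\sqrt n$. For $\{0,1\}$-valued pairs, this says that a positive fraction of all readings crosses every such balanced cut. Some form of expansion is therefore required for the rate in part 5.

## 6 Conclusion

We found the minimax rates for recovering a signal from identical sensors with unknown monotone degradation. The schedule decides between logarithmic and polynomial accuracy. With two sensors, a random head start for the back-up achieves the best exponent. A third sensor removes the cost of degradation up to a constant factor, and further sensors cannot improve the rate.

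The three-sensor construction has very large constants, and a practical version remains to be found. We have not closed the factor $\sqrt{\log n}$ for adaptive designs. For randomized two-sensor designs with weights fixed in advance, our results place the optimal exponent between $1/3$ and $4/9$ without determining it.

## A Appendix

### A.1 Degradation Correction with Fixed Two-Sensor Schedules

Both methods below keep $a$ open at all times, take $k=m=\lceil\sqrt n\rceil$, and end with Algorithm 1.

**Method RATIO.** Open $b$ in the blocks $qj+q-1$, which is a $q$-sparing schedule. Put $p(j)=\lfloor j/q\rfloor$, and let $D_j$ be the comparison of cell $qp(j)+q-1$ with cell $p(j)$. Let $\mathcal I$ be the set of integers $l$ with $N^{1/3}\le q^l\le N^{2/3}$.

For $j\ge N^{2/3}$ and $l\in\mathcal I$, sum $D_i$ over the points $i\ge q^{l+1}$ of the orbit $j,p(j),p^2(j),\dots$ Let $\hat G_j$ be the average of these sums over $l\in\mathcal I$. For $j<N^{2/3}$, put $\hat G_j=0$.

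**Method LAG.** Let $W=\lceil\sqrt N\rceil$, and keep $b$ open from block $W$ onward. Block $i\ge W$ gives a comparison $D_i$ of cell $i$ with cell $i-W$. Put $\hat G_j=W^{-1}\sum_{i=W}^jD_i$, which is zero for $j<W$.

### A.2 Convergence Theorems

**Proposition 9 (RATIO).** *The design RATIO has $R_n\lesssim1/\log n$.*

*Proof.* By (3) and monotonicity, $D_j=g_j-g_{p(j)}+\rho_j+\xi_j$ with $\sum_j|\rho_j|\lesssim1$. Each comparison is repeated $q$ times, so (4) applies.

Let $\gamma$ be the average of $g_{q^l}$ over $l\in\mathcal I$. The $l$-th sum stops at a cell in $[q^l,q^{l+1})$. The stopping points therefore contribute at most
$$\frac1{|\mathcal I|}\sum_{l\in\mathcal I}(g_{q^l}-g_{q^{l+1}})\lesssim\frac1{\log n}$$
to each $|\beta_j|$ with $j\ge N^{2/3}$.

A cell $i\ge N^{1/3}$ lies on at most $2N/i\le2N^{2/3}$ orbits. So the terms $\rho_i$ contribute $O(N^{-1/3})$ to $\frac1N\sum_j|\beta_j|$. The cells $j<N^{2/3}$ contribute the same order. Finally, $\mathbb E\zeta_j^2\lesssim(\log n)/k$ by (4), so both noise terms in $\mathcal B$ are $O(n^{-1/4}\sqrt{\log n})$. Apply Proposition 1. $\square$

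**Proposition 10 (LAG).** *The design LAG has $R_n\lesssim n^{-1/4}$.*

*Proof.* Let $\gamma=W^{-1}\sum_{i<W}g_i$. For $j\ge W$,
$$\frac1W\sum_{i=W}^j(g_i-g_{i-W})=\frac1W\sum_{i=j-W+1}^jg_i-\gamma .$$
By (3), $\sum_i|\rho_i|\lesssim1$. Hence $|\beta_j|\le g_{j-W}-g_j+O(1/W)$ for $j\ge W$, while $|\beta_j|\le1$ for $j<W$. It follows that
$$\frac1N\sum_j|\beta_j|\lesssim\frac WN+\frac1W\lesssim n^{-1/4}.$$
By (4), $\mathbb E\zeta_j^2\lesssim N/(W^2k)\lesssim n^{-1/2}$, so both noise terms in $\mathcal B$ are $O(n^{-1/4})$. Apply Proposition 1. $\square$
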